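\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}

\title{\bf Improved Approximation of TSP on Power Law Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all fixed $\beta>1$ and $\eps>0$ we give a deterministic polynomial time algorithm for Graphic TSP on connected power law graphs (PLGs) of exponent $\beta$ with approximation ratio
\[
1+\frac{2\zeta(\beta)-2-2^{-\beta}}{5(\zeta(\beta)+1)}+\eps .
\]
At $\beta=1.5$ this lowers the ratio $1.34$ of Gast, Hauptmann and Karpinski to $1.159$. It improves their bounds for every $\beta$, and the best general ratio $89/64$ for $\beta\ge1.011$. The proof rests on a new additive guarantee for arbitrary connected graphs. A second algorithm has a ratio that tends to $1$ at the connectivity threshold $\beta_0\approx2.479$, and we show that its rate of convergence is optimal up to a constant factor unless $P=NP$. On random PLGs with $\beta>1$ we obtain asymptotically optimal tours for the $(1,2)$-TSP, and for Graphic TSP on every component of linear size.
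\end{abstract}

\section{Introduction}

The Metric Traveling Salesman Problem asks for a shortest round trip through the points of a finite metric space. Two of its special cases are specified by an unweighted graph. In \emph{Graphic TSP} the distances are shortest path distances. In the \emph{$(1,2)$-TSP} adjacent vertices have distance $1$ and all other pairs have distance $2$. The best known ratios are $89/64$ for the first problem \cite{GST} and $11/10+\eps$ for the second \cite{Zho}.

In a power law graph the number of vertices of degree $i$ decays like $i^{-\beta}$. Gast, Hauptmann and Karpinski \cite{GHK} began the study of both problems on such graphs. For Graphic TSP they obtained, among other bounds, the ratio $\frac12+\zeta(\beta)/\max\{2,\zeta(\beta)+\frac12\}$. For the $(1,2)$-TSP they gave ratios for deterministic and for random PLGs, all bounded away from $1$ for fixed $\beta$, and they proved hardness of approximation.

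\paragraph{Our Results}
Consider a connected graph with $n$ vertices, of which $n_2$ have degree two and $n_3$ have degree at least three. For every fixed $\eps>0$ we compute in polynomial time a graphic tour of length at most
\[
\opt+\tfrac25\,n_3+\tfrac15\,n_2+\eps n
\]
(Theorem~\ref{thm:additive}). On connected PLGs with $\beta>1$ this gives our main result (Theorem~\ref{thm:main}), the ratio $\rho(\beta)+\eps$ with
\[
\rho(\beta)=1+\frac{2\zeta(\beta)-2-2^{-\beta}}{5(\zeta(\beta)+1)} .
\]
The exponent in the running time grows very quickly with $1/\eps$.

A large part of the numerical gain over \cite{GHK} comes from the fact that leaves can be handled exactly. We therefore also compare with deleting the leaves and running the algorithm of \cite{GST} on the rest. If the rest is Hamiltonian, the guarantee of \cite{GST} translates into $\rho_0(\beta)=1+\frac{25}{64}\cdot\frac{\zeta(\beta)-1}{\zeta(\beta)+1}$. We have $\rho(\beta)<\rho_0(\beta)$ exactly when $2^\beta(\zeta(\beta)-1)<64/3$, and in particular for all $\beta\ge1.1$. For smaller $\beta$ we claim no improvement over this benchmark.

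\begin{center}
\begin{tabular}{lcccc}
\toprule
$\beta$ & $1.2$ & $1.5$ & $2$ & $2.4$\\
\midrule
best ratio stated in \cite{GHK} or \cite{GST} & $1.391$ & $1.340$ & $1.267$ & $1.192$\\
benchmark $\rho_0(\beta)$ & $1.273$ & $1.175$ & $1.096$ & $1.063$\\
$\rho(\beta)$ & $1.266$ & $1.159$ & $1.079$ & $1.049$\\
\bottomrule
\end{tabular}
\end{center}

Let $\beta_0\approx2.479$ be the solution of $\zeta(\beta-1)=2\zeta(\beta)$. Beyond $\beta_0$, large PLGs are disconnected. For $2<\beta\le\beta_0$ we also obtain the ratio $1+\frac{\zeta(\beta-1)-2\zeta(\beta)}{\zeta(\beta)+1}+\eps$ (Theorem~\ref{thm:large}). We prove that Graphic TSP on PLGs is APX-hard for every rational $\beta\in(1,\beta_0)$, with a lower bound of the same order $1+\Theta(\beta_0-\beta)$ near $\beta_0$ (Theorem~\ref{thm:hard}).

For random PLGs with $\beta>1$ we replace the constant ratios of \cite{GHK} for the $(1,2)$-TSP by $1+o(1)$ (Theorem~\ref{thm:onetwo}). The same holds for Graphic TSP on components of linear size (Theorem~\ref{thm:random}). For the $(1,2)$-TSP on deterministic PLGs we improve on \cite{GHK} and \cite{Zho} for $\beta\ge2.5$.

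\paragraph{Organization of the Paper}
Section~\ref{sec:method} explains the ideas, and Section~\ref{sec:prelim} fixes the model and notation. Section~\ref{sec:graphic} is devoted to Graphic TSP, with the main result proved in Sections~\ref{sec:diam}--\ref{sec:result}. Section~\ref{sec:onetwo} treats the $(1,2)$-TSP.

\section{The Method}\label{sec:method}

A graphic tour amounts to a subgraph with even degrees, in which an edge costs $1$ and a component costs $2$. We optimize this subgraph by local search. The difference between the current and an optimal solution decomposes into closed trails. These may be long, and a short piece of a trail violates parity at its ends. In a graph of bounded diameter such a violation can be repaired at constant cost, so we first reduce to that case. The reduction uses farthest-first traversal \cite{Gon}, shifting \cite{Bak}, and contraction of a small edge set as in \cite{Kle}.

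The local search is non-oblivious in the sense of \cite{KMSV}: it prices a large component at $2/5$ instead of $2$. We analyze it by numbering the vertices along an optimal solution and charging each newly created component to a highest vertex. Counting components by means of a vertex order is related to the removable pairings and stars of \cite{MS,GST}. The main work is to choose the trails so that almost no very small components are created and enough vertices remain uncharged. Trail decompositions that avoid triangles were used for $2$-matchings in \cite{BGJ,KN}. We need a different statement and prove it from scratch.

The results for large exponents and for random PLGs are much simpler. They use standard matching relaxations, which are nearly exact when the graph has few disjoint cycles.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[\cite{ACL}]
An \emph{$(\alpha,\beta)$-PLG} is a multigraph, possibly with loops, that has $y_i=\lfloor e^\alpha/i^\beta\rfloor$ vertices of degree $i$ for $1\le i\le e^{\alpha/\beta}$ and no others. If the degree sum is odd, one vertex of degree $1$ is added. A \emph{random} $(\alpha,\beta)$-PLG is obtained by matching the half-edges uniformly at random.
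\end{definition}

We fix $\beta>1$ and let $\alpha\to\infty$. A PLG then has $n=(\zeta(\beta)+o(1))e^\alpha$ vertices, and for $\beta>2$ it has $m=(\frac12\zeta(\beta-1)+o(1))e^\alpha$ edges. Loops and parallel edges do not affect distances, so our algorithms pass to the underlying simple graph, also after each contraction. This can only lower degrees. Instances of bounded size are solved exactly.

A \emph{tour} of a connected graph $G$ is a multiset of edges that is connected, spanning and \emph{even} (all degrees are even). Its minimum size is $\opt(G)$. We use four standard facts.
\begin{itemize}
\item[(P1)] If $G$ is the union of two graphs sharing exactly one vertex, then its tours are the unions of tours of the two graphs.
\item[(P2)] $\opt(G)$ is the minimum of $|F|+2c(F)-2$ over even edge sets, or multisets, $F$. Here $c(F)$ counts components, including isolated vertices (cf.\ \cite{DKM}). In one direction, join the components by doubled edges. In the other, keep the edges of odd multiplicity in a tour.
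\item[(P3)] If $S$ is a forest, then $\opt(G/S)\le\opt(G)$, and a tour of $G/S$ extends to $G$ with at most $2|S|$ further edges.
\item[(P4)] A large connected PLG has $\opt(G)\ge n+y_1=(\zeta(\beta)+1+o(1))e^\alpha$, by (P1).
\end{itemize}
The \emph{mass} of a graph is $\mu(G)=n_3+n_2/2$. In Sections~\ref{sec:diam}--\ref{sec:result} the constants in $O(\cdot)$ are absolute.

\section{Graphic TSP on Power Law Graphs}\label{sec:graphic}

The ratio $3/2$ for Graphic TSP was first beaten by Oveis Gharan, Saberi and Singh \cite{OSS}. M\"omke and Svensson \cite{MS} reached $1.461$, Mucha \cite{Muc} $13/9$, Seb\H{o} and Vygen \cite{SV} $7/5$, and Gupta, Sohrabi and Tun\c{c}el \cite{GST} $89/64$.

The work closest to our additive bound is that of Wigal and Yoo \cite{WY} on subcubic graphs. They suppress the vertices of degree two and use matchings to obtain $\opt+\frac25n_3$ when every cycle has at least five vertices of degree three. They allow a larger error for certain configurations of short cycles, and they arrive at the ratio $17/13$. Their treatment of short cycles depends on the degree bound. Our bound needs no assumption on degrees or cycles, at the price of the term $n_2/5+\eps n$.

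\subsection{Reduction to Bounded Diameter}\label{sec:diam}

\begin{lemma}\label{lem:hubs}
For every integer $M\ge2$ there is a constant $D$ with the following property. Given a connected graph $G$ with $n\ge D$ vertices, one can find in polynomial time a forest $S$ and a set $U$ of vertices of $G/S$, called \emph{hubs}, such that:
\begin{itemize}
\item[(a)] $|S|+|U|=O(n/M)$, and every vertex formed by contraction is a hub;
\item[(b)] every vertex of $G/S$ is within distance $D$ of a hub;
\item[(c)] every component of $G/S-U$ is adjacent to only one hub, or is adjacent to exactly two hubs and has at most $D$ vertices.
\end{itemize}
\end{lemma}

\begin{proof}
Let $T_0$ be a single vertex, the root. Let $Q_i$ be a shortest path from $T_{i-1}$ to a vertex farthest from $T_{i-1}$, and put $T_i=T_{i-1}\cup Q_i$. The vertex at position $s$ on $Q_i$ has distance $s$ from $T_{i-1}$. The path lengths are nonincreasing and sum to $n-1$. Hence, if $k(r)$ paths are longer than $r$, then $\sum_{r\ge1}k(r)\le n$. Comparison with the harmonic series gives an integer $1\le r\le e^{M^2}$ with $k:=k(r)\le n/(M^2r)$. We take $D=\lceil4M^2e^{M^2}\rceil$.

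Every vertex is within distance $r$ of $T_k$. Assign to it a nearest vertex of $T_k$, its \emph{foot}, using a breadth-first forest. Feet of adjacent vertices are at distance at most $3r$. For $i\le k$, cut the positive positions of $Q_i$ into consecutive intervals of $3r$ positions, the last possibly shorter. The vertices whose feet lie in one interval form a \emph{cell}, as do those whose foot is the root. Cells are connected. Adjacent cells of one path are consecutive. If a cell of $Q_i$ is adjacent to the root cell or to a cell of an earlier path, then it is the first cell of $Q_i$.

Call the following cells \emph{irregular}: the root cell, the first three and the last cell of each path, and every cell adjacent to a cell of another path. There are at most $8k+1$ of them. Indeed, the neighbors of a given first cell have feet at mutual distance at most $9r$. Those feet with position greater than $9r$ therefore lie on a single path, in at most four cells. A regular cell is adjacent only to its predecessor and its successor.

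Number the cells along each path. Choose a residue modulo $M$ whose cells contain at most $n/M$ vertices in total, and contract a spanning tree of each of these cells. The hubs are the contracted cells, the root, and the images of the last vertices of $Q_1,\dots,Q_k$. Every vertex is within distance $d=4Mr$ of a hub.

Suppose that the $M-1$ cells between two consecutive contracted cells are all regular. Then they form a component of the graph without the hubs, adjacent to exactly two hubs. Call such a component a \emph{tube} if it has at most $M^2r$ vertices. Call a hub \emph{busy} unless it is a regular cell lying between two tubes. There are $O(k+1+n/(M^2r))=O(n/(M^2r))$ busy hubs.

As long as two busy hubs are joined by a path of length at most $2d+1$ with no inner hub, contract this path to a single busy hub. This contracts $O(n/M)$ edges in total, so (a) and (b) hold. A remaining component that lies within a tube satisfies (c). Any other component is adjacent only to busy hubs. Suppose that it is adjacent to two. Take a path between them through the component and label each of its vertices by a nearest hub. Two consecutive vertices have different labels, which yields another path that should have been contracted. This proves (c).
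\end{proof}

\subsection{The Local Search}\label{sec:search}

Now let $G$ have diameter at most $D$. A \emph{branch vertex} is a vertex of degree at least three. A \emph{thread} is a path between two branch vertices whose inner vertices have degree two. We exhaustively delete leaves, contract cycles with at most one branch vertex, and contract cycles formed by a thread of length $2$ and a thread of length at least $2$. These operations increase neither the diameter nor the mass.

They are also exact. For the first two this is (P1). For the third, let $C$ be the cycle. A tour spends at least $\ell$ edges on a thread of length $\ell\ge2$, so $\opt(G)\ge\opt(G/C)+|C|$. Conversely, a tour of $G/C$ extends with $|C|$ edges. If it has even degree at the two branch vertices, add $C$. Otherwise add the second thread and a doubled edge to the midpoint of the first.

Unless a single vertex remains, the branch vertices and threads now form a loopless multigraph, the \emph{kernel}. Let $\ell_e$ be the length of the thread $e$. Call $e$ \emph{short} if $\ell_e=1$, and \emph{long} otherwise. A \emph{configuration} $F$ is a multiset of kernel edges that contains each long edge at most once. In the kernel it has $i(F)$ isolated vertices and $p(F)$ other components, called \emph{proper}. Put
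\[
w(F)=\sum_{e\in F}(2-\ell_e),\qquad \val(F)=w(F)+2i(F)+2p(F).
\]
By (P2), an even configuration gives a tour of length $\val(F)+2n_2-2$, and a best one gives $\opt(G)$. For a proper component $Z$, define its mass and its \emph{penalty} by
\[
\mu(Z)=|V(Z)|+\tfrac12\sum_{e\in Z}(\ell_e-1),\qquad \pi(Z)=\max\{1,\,5-\mu(Z)\}\le3 .
\]
The masses of the proper components sum to at most $\mu(G)$. Parallel long edges have length at least $3$, so
\begin{equation}\label{eq:twolong}
\text{a component with two long edges has mass at least $4$.}
\end{equation}
Let $\pi(F)$ be the sum of the penalties, and let
\[
\Phi(F)=w(F)+2i(F)+\tfrac25\,\pi(F).
\]

\medskip\noindent\textbf{Algorithm.} Fix an integer $\lambda\ge1$ and start with $F=\emptyset$. While some even configuration with smaller $\Phi$ can be reached by adding or deleting at most $4\lambda^2+D$ edges, move to it.

\medskip
The values of $\Phi$ are multiples of $1/5$ and stay in $[-n,2n]$, so the running time is polynomial. An edge count shows that a configuration with $\Phi(F)\le\Phi(\emptyset)$ or $\val(F)\le\val(\emptyset)$ has at most $2n$ short and $n$ long edges.

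Given two configurations $F$ and $F^*$, call a long edge \emph{common} if it lies in both. All other edges of $F$ are \emph{old}, and all other edges of $F^*$ are \emph{new}. In particular, a short edge used by both has an old copy and a separate new copy. For a set $P$ of old and new edges, let $F_P$ arise from $F$ by deleting the old edges of $P$ and adding the new ones.

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Let $F,F^*$ be even configurations with at most $3n$ edges each. The old and new edges can be partitioned into classes $P$ of size at most $4\lambda^2$ such that each $F_P$ has at most two vertices of odd degree, all but $O(n/\lambda)$ of the $F_P$ are even, and
\[
\sum_P\bigl(\Phi(F_P)-\Phi(F)\bigr)\le\val(F^*)-\val(F)+\tfrac25\,\mu(G)+O(n/\lambda).
\]
\end{lemma}

We prove this in Section~\ref{sec:exchange}. Apply it to the output $F$ and an optimal $F^*$. If $F_P$ is even, then $\Phi(F_P)\ge\Phi(F)$ by local optimality. Otherwise take a shortest path in $G$ between its two odd vertices. For each thread on this path, delete one copy if it is present and add it if not. This makes $F_P$ even and changes $\Phi$ by $O(D)$, so $\Phi(F_P)\ge\Phi(F)-O(D)$. Consequently $\val(F)\le\val(F^*)+\frac25\mu(G)+O(Dn/\lambda)$. Choosing $\lambda$ large gives the following.

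\begin{lemma}\label{lem:bounded}
For fixed $D$ and $\eps>0$, a tour of length at most $\opt(G)+\frac25\mu(G)+\eps n$ can be found in polynomial time in graphs of diameter at most $D$.
\end{lemma}

\subsection{Proof of the Exchange Lemma}\label{sec:exchange}

The constructions in this section are used only in the analysis.

\paragraph{Step 1: Turning components into cycles}
To \emph{split off} two edges at a vertex $v$ is to move their ends to an extra copy of $v$. We use the classical splitting argument for Eulerian graphs \cite{Fle}. In a loopless even multigraph, each component of the graph minus $v$ receives an even number of edges from $v$. Hence, if $v$ has degree at least four, splitting off a pair disconnects the component of $v$ only if the pair consists of all edges from $v$ to one such component. Call such a pair \emph{forbidden}. Distinct forbidden pairs at $v$ are disjoint.

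While some vertex has three edges of one kind (common, old or new), split off two of them that are forbidden neither in $F$ nor in $F^*$. Afterwards the numbers of common, old and new edges at a kernel vertex are $(1,1,1)$, or all lie in $\{0,2\}$. We call the vertex a \emph{simple end} in the case $(1,1,1)$, a \emph{crossing} in the case $(0,2,2)$, and a \emph{hinge} if it has two common edges and some other edge.

Replace each hinge in turn by two vertices. Give each of them one edge of every kind that is present, again avoiding forbidden pairs. If the hinge has no old edges, join the two vertices by an auxiliary old edge, and likewise for new edges. Both vertices are then of type $(1,1,1)$.

This turns $F$ and $F^*$ into unions $A$ and $A^*$ of disjoint cycles, with one cycle for each proper component. We use the same symbol $\Gamma$ for a proper component of $F$ and for its cycle. For a set $P$ of old and new edges let $A_P=A\mathbin{\triangle}P$. Identifying the copies of each vertex and deleting the auxiliary edges turns $A_P$ into $F_P$.

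\paragraph{Step 2: Nodes}
A \emph{node} is a crossing, or a path of common edges joining two vertices of type $(1,1,1)$. The parts of the cycles of $A$ and $A^*$ between consecutive nodes are the \emph{old chains} and the \emph{new chains}. Orient the cycles of $A^*$. Each node then has an entering new edge, a leaving new edge and two old edges.

At each node we pair each of the two new edges with a different old edge. The node \emph{faces} the direction, along its cycle of $A$, of the old edge paired with its leaving edge. At a path node we pair the edges that share an end, so its direction is \emph{fixed}. The crossings are \emph{free}: we may choose their directions.

Give \emph{size} $1$ to a crossing, size $2$ to a path between two simple ends, and size $4$ to a path with an end at a hinge. Suppose that a free node and another node of size at most $2$ are joined both by an old chain $f$ and by a new chain $g$. Name them so that $g$ leads from $a$ to $b$. Fix their directions so that both face into $f$ or both face away from $f$.

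In the first case $f$ and $g$ are paired at $a$, while at $b$ each of them is paired with one of the two remaining edges. We let $a$ \emph{absorb} $b$. This means that $b$ ceases to be a node, its two old chains are concatenated, and so are its two new chains. Its size is added to that of $a$, and $a$ counts as fixed. In the second case $f$ and $g$ are paired at $b$, and $b$ absorbs $a$ in the same way.

Repeat this as long as possible. Absorption never produces a size above $3$, so a node contains at most two absorbed nodes. Each of these lies on both chains of one of its pairs. The free nodes are exactly those of size $1$, and
\begin{equation}\label{eq:nodouble}
\text{no two nodes of total size at most $3$ are joined by both an old and a new chain.}
\end{equation}

\paragraph{Step 3: Directing the free nodes}
On each cycle of $A^*$ that has a new edge, choose one as its \emph{root edge}. Number the nodes along the cycle by consecutive integers, starting after the root edge. Use disjoint ranges with gaps between them for different cycles. We identify nodes with their numbers.

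From now on, neighbors are taken along $A$. A node is a \emph{peak} if it is higher than both neighbors, a \emph{pit} if it is lower than both, and a \emph{slope} otherwise. A cycle of $A$ is a \emph{spiral} if it has an odd number $x\ge5$ of nodes and, for some direction that we call clockwise, moving from the highest node in steps of two lists the nodes in decreasing order. A spiral has exactly one slope, which lies between its lowest and its highest node.

On a cycle with one node the direction is arbitrary. On a cycle with two nodes, not both fixed, give them opposite directions around the cycle. On longer cycles direct the free nodes as follows.
\begin{itemize}
\item[(R1)] A slope faces its higher neighbor.
\item[(R2)] On a spiral, peaks and pits face counterclockwise.
\item[(R3)] On any other cycle, a peak or pit faces the lower of its two neighbors, with two exceptions. If $b$ is a peak, and $b-1$ is free and two steps away on exactly one side, then $b$ faces the other side. If $a$ is a pit, and $a+1$ is free and two steps away on exactly one side, then $a$ faces that side.
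\end{itemize}
Rules (R1) and (R3) are invariant under reversing both the order of the numbers and all directions.

\begin{claim}\label{cl:triangle}
Suppose that three free nodes form one of the following patterns:
\begin{itemize}
\item[(I)] $a$, $b=a+1$ and $y$, where $b,y,a$ is a stretch of a cycle $\Gamma$ of $A$;
\item[(II)] $a$, $a+1$ and $b=a+2$, where $b,a$ is a stretch of a cycle $\Gamma$ of $A$.
\end{itemize}
Suppose also that $b$ faces into the stretch and $a$ faces away from it. Then the pattern is (II), and $\Gamma$ has exactly five nodes, in the cyclic order $a+1,\,y,\,b,\,a,\,y'$.
\end{claim}

\begin{proof}
The nodes $a$ and $b$ point the same way around $\Gamma$, so $\Gamma$ has at least three nodes. By (R1), a free node that faces a lower neighbor is a peak, and one that faces away from a higher neighbor is a pit.

Let $\Gamma$ be a spiral. In (I) both $a$ and $b$ would face clockwise, but at most one free node does. In (II) the numbers of the neighbors $a$ and $b$ differ by two. This forces five nodes, and the only such pit and peak are the second and fourth in order. This is the stated exception.

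Now let $\Gamma$ not be a spiral. In (I) we may assume $y<a$ by symmetry. Then $b$ is a peak, and (R3) lets it face $y$ only if $a$ is two steps away on both sides. In that case $\Gamma$ has four nodes, $a$ is also a peak, and $a$ and $b$ face the same neighbor. This is a contradiction.

In (II), $b$ is a peak. By \eqref{eq:nodouble} its other neighbor $y$ is not $a+1$, so $y<a$. Since $b$ does not face $y$, the exception in (R3) applies, and $a+1$ follows $y$. Symmetrically, the other neighbor $y'$ of $a$ satisfies $y'>b$ and is followed by $a+1$. So $\Gamma$ is a spiral with five nodes, again a contradiction.
\end{proof}

\paragraph{Step 4: The classes}
At each vertex that has just two old or just two new edges, pair these. The pairs decompose the old and new edges into closed trails. Cut each trail with more than $2\lambda$ edges into pieces with between $\lambda$ and $2\lambda$ edges. The pieces and the uncut trails are the classes, which we also call \emph{colors}. There are $O(n/\lambda)$ cuts.

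A \emph{defect} is a vertex at which a trail was cut, or an absorbed node whose four old and new edges do not have the same color. By the pairing in Step~2, the latter requires a cut at the node containing it or on a chain of that node. Hence there are $O(n/\lambda)$ defects.

On a cycle of $A$ without defects, every old chain and every pair has a single color. We call a node on such a cycle \emph{bichromatic} if its two pairs have different colors. For a color $P$ that occurs on the cycle, a \emph{$P$-arc} is a maximal stretch formed by chains of other colors. A \emph{turn} of $P$ is a node at which exactly one of the entering and leaving edges belongs to $P$. The two ends of a $P$-arc are turns of $P$. An end faces into the arc exactly if its entering edge belongs to $P$.

A \emph{square} is a cycle of $A$ without defects that has four nodes, all free, two of them peaks, and whose chains alternate between two colors. We may \emph{flip} a square by exchanging these two colors on its old edges and reversing the directions of its nodes. This preserves the defects and the degree parities of all classes.

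\begin{claim}\label{cl:square}
After suitable flips, the lower peak of a square is never the highest turn on a cycle of $A_P$, where $P$ is the color of its entering edge.
\end{claim}

\begin{proof}
Process the squares in increasing order of their lower peaks $b$. Walk from $b$ backwards along its entering edge and continue in $A_P$. Stop at a defect incident with $P$, or at a node of this square or of an unprocessed square. Later flips do not change this walk. (Cycles through defects incident with $P$ are set aside in Step~5, and the claim is asserted only for the other cycles.)

In an unprocessed square every $P$-arc contains a peak higher than $b$, however that square is flipped. If the walk reaches the higher peak of the present square, there is nothing to do. If it reaches a pit, flip the square if necessary so that the $P$-arc at this pit leads to the higher peak.
\end{proof}

We perform these flips. A class takes part in at most $\lambda$ squares and receives at most $2\lambda$ edges from each, so its size stays at most $4\lambda^2$. It remains to prove the inequality of the lemma.

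Clearly $\sum_P(w(F_P)-w(F))=w(F^*)-w(F)$. Moreover,
\[
\sum_P\bigl(i(F_P)-i(F)\bigr)\le i(F^*)-i(F)+O(n/\lambda).
\]
To see this, consider one kernel vertex. If it has a common edge or no edge, it contributes $0$. If it has only new edges, it contributes at most $-1$. If it has only old edges, it contributes at most $1$. Otherwise it is a crossing. It can then become isolated only if it is a defect, and for at most one class. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\sum_P\bigl(\pi(F_P)-\pi(F)\bigr)\le\sum_\Gamma\bigl(\mu(\Gamma)-5\bigr)+5p(F^*)+O(n/\lambda).
\end{equation}

\paragraph{Step 5: Charging}
Let $t(\Gamma)$ be the number of colors on the cycle $\Gamma$. If $P$ is not among them, then $\Gamma$ is contained in a component of $F_P$ of penalty at most $\pi(\Gamma)$. Call a proper component of $F_P$ \emph{fresh} if it contains no such $\Gamma$. The left side of \eqref{eq:goal} is then at most the total penalty of the fresh components, over all $P$, minus $\sum_\Gamma t(\Gamma)\pi(\Gamma)$.

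Only $O(n/\lambda)$ fresh components contain a defect incident with an edge of their class. We set them aside. Next, if a fresh component of $F_P$ contains an end of a root edge that belongs to $P$, we charge it to the corresponding cycle of $A^*$. Each cycle of $A^*$ receives at most $3$ in this way.

Let $Z$ be any remaining fresh component of $F_P$. The edges of $A_P$ belonging to $Z$ form cycles. None of them is a cycle of $A$, as $Z$ is fresh, and none is a cycle of $A^*$, as it would contain a root edge. So each consists of whole chains and nodes, and alternates at its turns between stretches of $A$ and of $A^*$. Numbers increase along each stretch of $A^*$. Hence the highest turn in $Z$ has its entering edge in $P$. We charge $\pi(Z)$ to this node. It follows that
\begin{equation}\label{eq:lower}
\begin{array}{c}
\text{a node is charged at most once, and on a cycle without defects a charged}\\
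\text{node is bichromatic and faces into an arc whose other end is lower.}
\end{array}
\end{equation}

Suppose that $\pi(Z)>1$, that is, $\mu(Z)<4$. At each node in $Z$, one chain of each pair is present, so $Z$ contains everything that the node has absorbed. With \eqref{eq:twolong}, this shows that the nodes in $Z$ have total size at most $3$. So there are exactly two turns $a<b$. By \eqref{eq:nodouble} their cycle has a third node, and the three nodes form pattern (I) or (II) with the directions described in Claim~\ref{cl:triangle}.

This cannot happen on a square. Its arcs have no inner node, which excludes (I). In (II) the node $a+1$ is not a turn and so lies outside the square. Then $b$ is the lower peak, contrary to Claim~\ref{cl:square}. On all other cycles Claim~\ref{cl:triangle} applies. Thus every charge to a node equals $1$, except possibly one charge of at most $2$ on each five-node cycle as in Claim~\ref{cl:triangle}.

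\paragraph{Step 6: Counting}
Fix $\Gamma$. Let $h$ be the total charge to its nodes, let $x$ be the number of its nodes, and write $t=t(\Gamma)$. Put $\sigma=\mu(\Gamma)-x$. Before absorption, each crossing and each hinge accounted for one node, and each simple end for half a node. Hence $\sigma$ is the sum of the following contributions:
\begin{itemize}
\item $1$ for each absorbed node;
\item $\frac12$ for each simple end (their number is even);
\item $1$ for each vertex that is not a crossing, a hinge or a simple end;
\item $\frac12(\ell_e-1)$ for each long edge $e$.
\end{itemize}
In particular $\sigma\ge0$, and $\sigma\ge1$ if $\Gamma$ has a fixed node.

If $\Gamma$ has a defect, then $h\le\mu(\Gamma)+1$, and the error term in \eqref{eq:goal} covers the difference. If $t=0$, then $h=0$ and $\Gamma$ is also a cycle of $A^*$ without a root edge, so its share of $5p(F^*)$ covers the difference. The following claim therefore completes the proof of \eqref{eq:goal} and of Lemma~\ref{lem:exchange}.

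\begin{claim}
If $\Gamma$ has no defect and $t\ge1$, then $h-t\,\pi(\Gamma)\le\mu(\Gamma)-5$.
\end{claim}

\begin{proof}
Suppose first that a charge greater than $1$ occurs, for the class $P$. In the notation of Claim~\ref{cl:triangle}, both old chains at $a+1$ have color $P$, and so do the chains $yb$ and $ay'$. Thus $t=2$, only $a$ and $b$ are bichromatic, and $h\le2$. As $\mu(\Gamma)\ge5$, the claim holds.

From now on $h$ is the number of charged nodes. By \eqref{eq:lower}, the lowest bichromatic node is uncharged. If at most three nodes are bichromatic, this gives $h\le t-1$, and $h-t\pi(\Gamma)\le-\pi(\Gamma)\le\mu(\Gamma)-5$. So assume that at least four are. Then $\pi(\Gamma)=1$, and we have to show that
\[
(x-h)+\sigma+t\ge5 .
\]
Since $x-h\ge1$, three cases remain.

\medskip\noindent\emph{Case 1: $t=2$ and $\sigma<1$.}
All nodes are free. By (R1) and \eqref{eq:lower}, a charged node is a peak or faces into an arc with a peak in its interior. With two colors the arcs have disjoint interiors, and these contain no bichromatic node. So $h$ is at most the number of peaks, which is at most $x/2$. This gives $x-h\ge3$ unless $\Gamma$ is a square. In a square only the higher peak can be charged, by Claim~\ref{cl:square}.

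\medskip\noindent\emph{Case 2: $t=2$ and $1\le\sigma<2$.}
Suppose that $h=x-1$. Then all nodes are bichromatic, $x$ is even, and every arc is a single chain. Pits and free slopes are uncharged. So there is just one pit, and all $x-2\ge2$ slopes are fixed.

If $\Gamma$ has no hinge, every fixed node contributes at least $1$ to $\sigma$, a contradiction. If it has a hinge, its long edges contribute at least $1$. So no node was absorbed, all vertices are crossings or hinges, and the common edges form disjoint cycles in the kernel. Such a cycle contributes at least $3/2$ if it is a triangle, and at least $2$ otherwise. Hence the common edges form one triangle. There are then three fixed nodes, so $x=4$ and every arc has an end on the triangle. For each color $P$, all four nodes therefore lie in one component of $F_P$. Thus $h\le2$, a contradiction.

\medskip\noindent\emph{Case 3: $t=3$ and $\sigma<1$.}
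All nodes are free. Suppose that $h=x-1$, so that all are bichromatic. Call the two ends of an arc \emph{partners}. Each node is the end of one arc on either side, and each node except the lowest faces a lower partner. So the arcs form a single closed walk. Along this walk the numbers rise from the lowest node $o$ to the highest node $z$ and then fall again. Therefore
\begin{equation}\label{eq:partner}
\text{each node other than $o,z$ faces its lower partner and has a higher partner behind it.}
\end{equation}

Every chain lies on two arcs, one for each of the other colors, so the walk goes around $\Gamma$ twice. Follow both laps once around $\Gamma$, and record the ordered triple of the colors of the current chain and of the two current arcs. Passing a node transposes two entries. After one round the two laps have been exchanged, which is also a transposition. Hence $x$ is odd, $x\ge5$, and there is a slope.

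Let $y$ be any slope, and let $u,y,v,q,q'$ be consecutive nodes with $u<y<v$. By (R1) and \eqref{eq:partner}, the arcs at $y$ end neither at $v$ nor at $u$. So the chains before $u$ and after $v$ both have the color missing at $y$, and $u,v$ are partners.

We show that $v=z$ and $u=o$. This is clear for a spiral, so assume that (R3) applies and that $v\ne z$. By \eqref{eq:partner}, $v$ faces $y$. So $v$ is a peak, and the arc behind it does not end at $q$. Hence the arc in front of $y$ ends at $q$, and $q<y$. Since $v$ does not face its lower neighbor $q$, rule (R3) gives $q'=v-1\ge y$. The arc behind $v$ does not end at $q'$ either, so $q$ and $q'$ are partners. Both partners of $q$ are now at least $y$. Hence $q=o$ and all other nodes are at least $y$, which contradicts $u<y$. So $v=z$, and $u=o$ follows by symmetry.

Thus $y$ is the only slope. Call the direction of $o,y,z$ clockwise. The cycle continues with alternating pits and peaks $a_1,b_1,\dots,a_j,b_j$. After the arc from $o$ to $z$, the closed walk descends clockwise through all other nodes. Since $b_i$ follows $a_i$ and is higher, $b_i$ is visited on the first lap and $a_i$ on the second. Hence
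\[
z>b_1>\dots>b_j>y>a_1>\dots>a_j>o,
\]
and $\Gamma$ is a spiral. By \eqref{eq:partner}, $a_1$ faces clockwise. This contradicts (R2).
\end{proof}

\subsection{Resulting Upper Bounds}\label{sec:result}

\begin{theorem}\label{thm:additive}
For every fixed $\eps>0$ there is a deterministic polynomial time algorithm that finds, in any connected graph $G$, a tour of length at most $\opt(G)+\frac25n_3+\frac15n_2+\eps n$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:hubs}. For a hub $u$, let $G_u$ be induced by $u$ and the components of $G/S-U$ that are adjacent to no other hub. Let $G_0$ be induced by $U$ and the remaining components. By (P1), $\opt(G/S)=\opt(G_0)+\sum_u\opt(G_u)$. Each $G_u$ has diameter at most $2D$, and $\sum_u\mu(G_u)\le\mu(G)+|U|$. We treat these graphs by Lemma~\ref{lem:bounded}, with $\eps/2$.

Regard $G_0$ as a multigraph on $U$ whose edges are pieces of bounded size: edges between hubs, and components together with their edges to their two hubs. For each piece and each $j\in\{0,1\}$, consider the edge sets that have even degree at the non-hubs and degree congruent to $j$ modulo $2$ at both hubs. By enumeration, find one that minimizes the number of edges plus twice the number of components without a hub.

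Choose $j$ for each piece so that all hubs get even degree and the sum of these minima is smallest. This is a minimum weight $\emptyset$-join problem with arbitrary weights, which is solvable in polynomial time \cite[Ch.~29]{Sch}. The objective omits only the at most $|U|$ components that contain hubs. By (P2) we obtain a tour of $G_0$ of length at most $\opt(G_0)+2|U|$.

By (P3), the total length is at most $\opt(G)+\frac25\mu(G)+\eps n/2+O(n/M)$. Take $M$ large.
\end{proof}

The simple graph underlying a PLG has mass at most
\[
n-y_1-y_2/2=\bigl(\zeta(\beta)-1-2^{-\beta-1}+o(1)\bigr)e^\alpha .
\]
Dividing by the lower bound (P4) yields the main theorem.

\begin{theorem}\label{thm:main}
For all fixed $\beta>1$ and $\eps>0$, Graphic TSP on connected $(\alpha,\beta)$-PLGs has a deterministic polynomial time algorithm with approximation ratio
\[
1+\frac{2\zeta(\beta)-2-2^{-\beta}}{5(\zeta(\beta)+1)}+\eps .
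\]
\end{theorem}

\subsection{The Case of Large Exponents}

Let $\nu(G)$ be the maximum number of vertex-disjoint cycles in the simple graph underlying $G$.

\begin{lemma}\label{lem:nu}
In a connected graph, a tour of length at most $\opt(G)+2\nu(G)$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Give every edge cost $1$. At every vertex add $n-1$ loops of cost $0$ and one loop of cost $2$. Compute a minimum cost $2n$-factor by weighted matching \cite[Ch.~33]{Sch}. Its non-loop edges form an even set $F$ that minimizes $|F|$ plus twice the number of isolated vertices. Each other component of $F$ contains a cycle, so there are at most $\nu(G)$ of them. Now apply (P2).
\end{proof}

A connected graph has $\nu(G)\le m-n+1$. Together with (P4) this gives the following.

\begin{theorem}\label{thm:large}
For fixed $2<\beta\le\beta_0$ and $\eps>0$, Graphic TSP on connected $(\alpha,\beta)$-PLGs can be approximated in polynomial time within $1+\frac{\zeta(\beta-1)-2\zeta(\beta)}{\zeta(\beta)+1}+\eps$.
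\end{theorem}

\subsection{Upper Bounds for Random PLGs}

\begin{lemma}\label{lem:random}
For fixed $\beta>1$, a random $(\alpha,\beta)$-PLG satisfies $\mathbb E[\nu(G)]=o(n)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Since $\sum_i i^{-\beta}$ converges, there is a constant $d$ such that at most $\eta n$ vertices have degree above $d$. In a family of disjoint cycles, at most $\eta n$ contain such a vertex, and at most $\eta n$ are longer than $1/\eta$. There are $2m\ge n$ half-edges. So for $j\le1/\eta$, the expected number of $j$-cycles on vertices of degree at most $d$ is at most
\[
\frac{(nd^2)^j}{(2m-1)(2m-3)\cdots(2m-2j+1)}=O_\eta(1).
\]
Hence $\mathbb E[\nu(G)]\le2\eta n+O_\eta(1)$.
\end{proof}

A random PLG need not be connected, so we apply Lemma~\ref{lem:nu} to its components. By Markov's inequality we obtain the following.

\begin{theorem}\label{thm:random}
Fix $\beta>1$ and $\delta>0$. With probability $1-o(1)$, the algorithm of Lemma~\ref{lem:nu} has ratio $1+o(1)$ on every component with at least $\delta n$ vertices of a random $(\alpha,\beta)$-PLG.
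\end{theorem}

\subsection{Lower Bounds}

Karpinski and Schmied \cite{KS} proved that Graphic TSP on cubic graphs is NP-hard to approximate within any factor below $1153/1152$. Following the approach of \cite{GHK} for the $(1,2)$-TSP, we embed such instances into PLGs. Here the PLG must in addition be connected. Put $\kappa=3^{-\beta}$ for $1<\beta\le2$, and $\kappa=\min\{3^{-\beta},\,\zeta(\beta-1)-2\zeta(\beta)\}$ for $2<\beta<\beta_0$.

Let $H$ be a connected cubic graph with $h$ vertices. Fix $\delta>0$ and choose an integer $e^\alpha=(1+\delta+o(1))h/\kappa$. For large $h$ we have $y_3\ge h$ and $2m-2n\ge h$. Remove $h-1$ entries $3$ from the power law degree sequence, and replace one entry $4$ by $1$. This leaves $n'=n-h+1$ entries $d_v$, whose sum $2m-3h$ is even and at least $2n'-2$.

We realize these degrees by a tree with loops. Start with $d'_v\in\{1,2\}$ of the same parity as $d_v$. The sum of the $d'_v$ is even and at most $2n'-2$, since at least two entries are odd. Raise entries in steps of two, keeping $d'_v\le d_v$, until the sum is $2n'-2$. Take a tree with degrees $d'_v$ and add $(d_v-d'_v)/2$ loops at each $v$. Identifying the vertex of the replaced entry with a vertex of $H$ gives a connected $(\alpha,\beta)$-PLG $G$.

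By (P1), a tour of $G$ with ratio $1+\eta$ contains a tour of $H$ with additive error at most $\eta\opt(G)\le2\eta n$. Since $\opt(H)\ge h$, its ratio is at most $1+2\eta(1+\delta+o(1))\zeta(\beta)/\kappa$. As $\delta$ is arbitrary, we have proved the following.

\begin{theorem}\label{thm:hard}
For rational $1<\beta<\beta_0$, Graphic TSP on connected $(\alpha,\beta)$-PLGs is NP-hard to approximate within any factor below $1+\kappa/(2304\,\zeta(\beta))$.
\end{theorem}

The function $\zeta(\beta-1)-2\zeta(\beta)=-1+\sum_{i\ge3}(i-2)i^{-\beta}$ has negative derivative at $\beta_0$. So the bounds of Theorems~\ref{thm:large} and~\ref{thm:hard} are both $1+\Theta(\beta_0-\beta)$ as $\beta\uparrow\beta_0$.

\section{(1,2)-TSP on Power Law Graphs}\label{sec:onetwo}

For the general $(1,2)$-TSP, the ratio $7/6$ of Papadimitriou and Yannakakis \cite{PY} was improved to $8/7$ by Berman and Karpinski \cite{BK} and to $11/10+\eps$ by Zhong \cite{Zho}. We need only the standard $2$-matching relaxation on which \cite{PY} builds.

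In the simple graph underlying a PLG $G$, compute a largest edge set $B$ of maximum degree at most $2$. Delete one edge from each cycle of $B$ and join the resulting paths arbitrarily. If $B$ has $c$ cycles, this tour costs at most $2n-|B|+c$.

Let $c_0$ of these cycles be entire components of the graph. The edges of cost $1$ in any tour form a set of maximum degree at most $2$ that misses an edge of each such component. So the optimum is at least $2n-|B|+c_0$, and the additive error is at most $c-c_0$. Every other cycle contains a vertex of degree at least three, so
\[
c-c_0\le\min\{\nu(G),\,n-y_1-y_2\}.
\]
As observed in \cite{GHK}, the optimum is at least $n+y_1/2$. Together with Lemma~\ref{lem:random}, this gives the following.

\begin{theorem}\label{thm:onetwo}
Fix $\beta>1$. On every $(\alpha,\beta)$-PLG, the above polynomial time algorithm for the $(1,2)$-TSP has ratio at most
\[
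1+\frac{\zeta(\beta)-1-2^{-\beta}}{\zeta(\beta)+1/2}+o(1).
\]
On a random $(\alpha,\beta)$-PLG its ratio is $1+o(1)$, both in expectation and with probability $1-o(1)$.
\end{theorem}

The first bound is asymptotically below $1.09$ for $\beta\ge2.5$. For large $\beta$ it is $1+\Theta(3^{-\beta})$, compared with $1+\Theta(2^{-\beta})$ in \cite{GHK}.

\section{Further Research}

Can the term $n_2/5$ be removed from Theorem~\ref{thm:additive}? Lowering the coefficient $2/5$ below $25/64$ would improve the ratio for general Graphic TSP. Finally, Theorem~\ref{thm:hard} uses loops, and it is open whether simple PLGs admit better ratios.

\end{document}
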